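# Signed Scheduling: A New Dependency Check for Parallel Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much can a scheduler gain for parallel coordinate descent if the workers' update is left untouched? With $d$ features and $P$ workers, the Petuum convergence theorem gives error of order $d/(Pt)$ after $t$ rounds. Its hypotheses force $P<2d/\rho$, where $\rho$ is the largest eigenvalue of the feature correlation matrix. We give a scheduler that works for every $P\le d$. It tests the signed interference between each proposed update and the updates already accepted. Up to a logarithm, the leading term of its error is $\beta(R_X^2+R_1^2/P)/t$. Here $\beta$ is the smoothness constant, $R_1$ is an $\ell_1$ radius, and $R_X$ is a radius that counts only correlations among coordinates that have to move. For every design matrix, we prove a matching lower bound for all schedulers that certify descent. For the Lasso with an $s$-sparse solution, one extra scalar rescaling per round gives a leading term in which $d$ becomes $s\log(4d/s)$ and $\rho$ becomes the spectral radius on the unknown support.

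## 1 Introduction

Parallel coordinate descent updates many coefficients from the same model state, and it can diverge when the corresponding features are correlated. Shotgun [2] samples coordinates uniformly and has linear speedup up to about $d/\rho$ workers. To go further, the Petuum scheduler of Xing et al. [1] runs coordinates together only if their pairwise correlations are small. The main guarantee for this scheduler is Theorem 2 of [1], which we call the *Petuum theorem*. As we show in §2, it enlarges the range of Shotgun by at most a constant factor.

Other work removes parts of this limitation.

- Damped steps and arbitrary fixed samplings [4, 5] permit any $P$. The best sampling, however, depends on the unknown solution.
- Accelerated methods [6, 7] add momentum and improve the dependence on $t$, but their bounds retain $d$ and $\rho$.
- Block Newton steps [8] and unrolled serial steps [9] use correlations to change the update. Their leading terms retain the factor $d/P$.
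- Greedy and block-greedy rules [3, 10, 11] reduce the dependence on $d$, but search all coordinates at every step.
- Adaptive samplers [12, 13, 14] have guarantees that depend on the quality of their gradient or gap estimates.
- Chen and Zhang [15] exploit sparse eigenvalues in a distributed Lasso. They use hard thresholding, full gradients and a well-conditioned random design.

We keep the Petuum update and change only the choice of updates to apply. Our starting observation is that a rejected update is informative. If coordinate $j$ interferes too much with the accepted updates, then its step is bounded by its correlation with a single vector, namely their combined effect. The same vector bounds every coordinate that would have been rejected, including those never sampled.

This leads to three results:

1. A convergence theorem with no condition on $P$, whose leading term contains no $\rho$ and only a logarithm of $d$ (Theorem 1).
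2. A Lasso bound in terms of the support of the solution (Theorem 2).
3. A lower bound that matches the leading term, design by design (Theorem 3).

Several ingredients are borrowed. Validating updates after computing them is optimistic concurrency control [16]. Prioritizing coordinates by magnitude or past progress appears in [1, 17, 18]. Our analysis of the priorities follows the pattern of Clarkson's reweighting [19], in which important weights grow geometrically while the total stays bounded. The rescaling in Theorem 2 comes from greedy approximation [20].

## 2 Preliminaries: On Schedules and Interference

### 2.1 The regularized regression problem

We minimize
$$F(w)=f(w)+\sum_{j=1}^d r_j(w_j),$$
where each $r_j$ is closed, proper and convex. The loss $f$ is convex and differentiable, and satisfies
$$f(w+z)\le f(w)+\nabla f(w)^\top z+\tfrac\beta2\|Xz\|_2^2\qquad\text{for all }w,z. \tag{1}$$
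The columns $x_1,\dots,x_d$ of $X$ have unit length, and $\rho=\lambda_{\max}(X^\top X)$.

Fix a minimizer $w^\star$ and a starting point $w^{(0)}\ne w^\star$ with $F(w^{(0)})<\infty$. Write
$$\Delta=w^\star-w^{(0)},\qquad \delta(w)=F(w)-F(w^\star),\qquad \delta_0=\delta(w^{(0)}).$$
For a set $S$, the vector $z_S$ agrees with $z$ on $S$ and is zero elsewhere.

At state $w$, with $g=\nabla f(w)$, coordinate $j$ has *proposal* $h_j$ and *gain* $a_j$:
$$h_j=\arg\min_{h}\Big\{g_jh+\tfrac\beta2h^2+r_j(w_j+h)\Big\},\qquad a_j=-g_jh_j+r_j(w_j)-r_j(w_j+h_j). \tag{2}$$
The proposal is exactly the update of [1]. A round replaces $w$ by $w+h_S$ for a set $S$ chosen by the scheduler. By (1),
$$F(w+h_S)\le F(w)-\sum_{j\in S}a_j+\tfrac\beta2\|Xh_S\|_2^2. \tag{3}$$

### 2.2 The interference norm

Define
$$\|z\|_X=\max_{\sigma\in\{\pm1\}^d}\Big\|\sum_j\sigma_jz_jx_j\Big\|_2=\max_{\|u\|_2\le1}\sum_j|z_j|\,|x_j^\top u|.$$
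This norm is nondecreasing in each $|z_j|$, and the algorithm never computes it. Let $\rho(z)$ be the largest eigenvalue of $X^\top X$ restricted to the support of $z$. Then
$$\|z\|_2^2\le\|z\|_X^2\le\min\big\{\|z\|_1^2,\ \rho(z)\|z\|_2^2\big\}, \tag{4}$$
where the first inequality follows by averaging over $\sigma$. Note that $\rho(z)$ can equal $1$ while $\rho$ is of order $d$.

### 2.3 Schedules that ignore the state

Suppose $S$ has a fixed distribution, with $p_j=\Pr[j\in S]>0$ and $\sum_jp_j=P$. Such schedules are analyzed through an inequality of the form [5]
$$\mathbb E\|Xz_S\|_2^2\le\sum_jp_jv_jz_j^2\qquad\text{for all }z.$$
The resulting descent bound measures the distance $y$ to the optimum by $\sum_jv_jy_j^2/p_j$.

Taking $z$ to be a coordinate vector shows that $v_j\ge1$. Now apply Jensen's inequality with $z_j=\sigma_jy_j/p_j$, and apply Cauchy–Schwarz to $\|y\|_1$. This gives
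$$\max\Big\{\|y\|_X^2,\ \frac{\|y\|_1^2}{P}\Big\}\le\sum_j\frac{v_jy_j^2}{p_j}\qquad\text{for all }y. \tag{5}$$

The Petuum theorem bounds the error by $Cd\beta/(P(1-\epsilon)t)$ when $\epsilon<1$. Here $\epsilon$ is defined through a thresholded correlation matrix, and $C$ absorbs a bound on $\|w^{(t)}-w^\star\|_2^2$. Its proof uses the inequality above with $p_j=P/d$ and $v_j=1+\epsilon$. Applying (5) to a top eigenvector of $X^\top X$ gives $\rho\le(1+\epsilon)d/P$. So the sampling assumed in that proof requires
$$P<2d/\rho,$$
whatever threshold is chosen.

## 3 The Signed Scheduler

The scheduler $S_{\rm sign}$ has no tuning parameters. Rounds are grouped into epochs, and epoch $i\ge0$ consists of the $2^i$ rounds starting from $w^{(2^i-1)}$. Each coordinate has a *credit* $b_j$, reset to zero when an epoch begins.

**Scheduler.** Draw candidates $J_1,\dots,J_P$ independently from
$$q_j=\frac13\left(\frac1d+\frac{b_j}{\|b\|_1}+\frac{|w_j-w_j^{(0)}|}{\|w-w^{(0)}\|_1}\right). \tag{6}$$
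A fraction with zero denominator is replaced by $1/d$.

**Workers.** Worker $k$ evaluates (2) for coordinate $J_k$. All workers read the same $w$.

**Dependency check.** The candidates are scanned in the order drawn. A proposal is accepted if its signed interference with the earlier accepted proposals is at most a quarter of its gain.

```
schedule():  draw J_1, ..., J_P independently from q

push(k):     return (h_j, a_j) for j = J_k

pull():      S = {}
             for k = 1..P:
               j = J_k
               if j not in S and
                  beta * h_j * sum_{i in S} h_i <x_i, x_j> <= a_j / 4:
                 add j to S
             for j in S:  w_j += h_j;  b_j += a_j
```

A round uses $P$ partial derivatives, counting those that are discarded. It also uses at most $P(P-1)/2$ correlations, which is within the budget of the pairwise check in [1]. The correlations depend only on the drawn indices, so they can be computed alongside the derivatives. With sum trees for sampling, the remaining amortized work is $O(P^2+P\log d)$ scalar operations.

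## 4 Principles and Theory

Let
$$\ell=\log_2\frac{4d\|\Delta\|_2^2}{\|\Delta\|_1^2},\qquad\text{so that}\qquad 2\le\ell\le\log_2(4d).$$
The proofs are in the appendices.

### 4.1 Dependency structures

Let $R_X$ and $R_1$ bound $\|w^{(t)}-w^\star\|_X$ and $\|w^{(t)}-w^\star\|_1$ for all $t$, almost surely. The method never increases $F$, so the radii of the initial level set are valid choices.

Set $\kappa=0$ if every $r_j$ is affine on its domain, and $\kappa=\rho$ otherwise. The first case includes unregularized problems and box constraints. It also includes $\ell_1$ penalties in the form used in [1, 2], where features are duplicated with opposite signs and $w\ge0$.

**Theorem 1 ($S_{\rm sign}$ convergence).** *For every $\gamma\ge3$ there is a constant $C_\gamma$, depending only on $\gamma$, with the following property. For all $1\le P\le d$, all $t\ge1$ and all $H\subseteq\{1,\dots,d\}$,*
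$$\mathbb E\,\delta(w^{(t)})\le C_\gamma\left[\frac\beta t\left(R_X^2+\frac{R_1^2+\ell\|\Delta\|_1^2}{P}\right)+\frac{\beta d^2\|\Delta_{H^c}\|_2^2}{P^2t^2}+\Big(\frac Mt\Big)^{\gamma}\delta_0\right], \tag{7}$$
*where $M=(|H|+1)d/P+\kappa$.*

The algorithm depends on neither $H$ nor $\gamma$, and on a first reading one may take $H=\emptyset$. The dimension then enters the $1/t$ term only through $\ell$. The spectral radius enters only the last term, and it is absent when $\kappa=0$. For an $\ell_1$ penalty of weight $\lambda>0$ and a nonnegative loss, one may take $R_X=R_1=2F(w^{(0)})/\lambda$, whatever the design.

Theorem 1 recovers the Petuum rate. Suppose that $P<2d/\rho$ and that the iterates stay within Euclidean distance $R$ of $w^\star$. We may then take $R_X^2=2dR^2/P$ and $R_1^2=dR^2$. Since $s\log_2(4d/s)$ increases on $[1,d]$, we also have $\ell\|\Delta\|_1^2\le2dR^2$. Thus (7) gives the usual composite rate $O\big(d(\beta R^2+\delta_0)/(Pt)\big)$ for $t\ge d/P$, and monotonicity gives it for smaller $t$.

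More generally, (5) shows that the $1/t$ term is within a factor $O(\ell)$ of the level-set bound of *every* fixed sampling. This includes a sampling tuned with knowledge of $w^\star$.

### 4.2 Non-uniform convergence

For sparse regression, the radii can be replaced by properties of the solution. This needs one addition to `pull()`: a scalar line search toward the origin, which has a closed form for the squared loss.

**Theorem 2 (Lasso convergence in terms of the support).** *Let $r_j(v)=\lambda v$ for $v\ge0$ and $r_j(v)=+\infty$ for $v<0$, and let $w^{(0)}=0$. After each round, replace $w$ by a minimizer of $F$ on the segment $[0,w]$. Then (7) holds with $R_X$ replaced by $\|w^\star\|_X$, with $R_1$ replaced by $0$, and with $\kappa=0$. Moreover $\delta_0\le\frac\beta2\|w^\star\|_X^2$.*

*In particular, if $w^\star$ has $s$ nonzero entries and $\rho_\star=\rho(w^\star)$, then*
$$\mathbb E\,\delta(w^{(t)})\le C'_\gamma\,\beta\|w^\star\|_2^2\left[\frac{\rho_\star}{t}+\frac{s\log_2(4d/s)}{Pt}+\rho_\star\Big(\frac{sd}{Pt}\Big)^{\gamma}\right],$$
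*where $C'_\gamma$ depends only on $\gamma$.*

The loss may be any convex function satisfying (1), such as the logistic loss. Features outside the support may be arbitrarily correlated with each other and with the support. No restricted eigenvalue condition is needed.

### 4.3 Limits of scheduling

Call a scheduler *safe* if in every round, conditionally on the past,
$$\mathbb E|S|\le P\qquad\text{and}\qquad\mathbb E\,\tfrac\beta2\|Xh_S\|_2^2\le\mathbb E\sum_{j\in S}a_j.$$
The second condition says that (3) certifies that $F$ does not increase in expectation. A safe scheduler may know $f$ and $w^\star$ and may use unlimited computation. By Lemma 1 below, $S_{\rm sign}$ is safe. Since $a_j\ge\beta h_j^2$, so is any schedule satisfying the hypotheses of the Petuum theorem.

**Theorem 3 (Optimality of the leading term).** *Fix any $X$ with unit columns, any $z\ne0$, and any $\beta,P,t$. Let $r_j$ be the indicator of the segment between $0$ and $z_j$, and let $w^{(0)}=0$. There is a convex $f$ satisfying (1) for which $w^\star=z$ minimizes $F$, and for which every safe scheduler has*
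$$\mathbb E\,\delta(w^{(t)})\ge\frac{\beta}{36\,t}\left(\|z\|_X^2+\frac{\|z\|_1^2}{P}\right).$$

On these problems Theorem 1 applies with $R_X=\|z\|_X$, $R_1=\|z\|_1$ and $\kappa=0$. So for each design and each displacement, the interference term is optimal up to a constant, and the $\ell_1$ term is optimal up to a factor $O(\ell)$. We make no optimality claim for the lower-order terms, for unsafe schedulers, or for methods that change the update.

## 5 Performance

We compare proved bounds and report no experiments. Take the setting of Theorem 2 with $\beta=\|w^\star\|_2=1$, $\rho_\star=O(1)$ and $P\ge s\log_2(4d)$, and put $m=d/P$. The table gives the order of the number of rounds sufficient for expected error $\varepsilon\le1$, at $P$ partial derivatives per round. Where an earlier bound uses a level-set radius, we substitute the initial distance, which favors that bound.

| Method | Rounds | Restriction |
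|---|---|---|
| Petuum theorem [1] | $m/\varepsilon$ | $\rho<2m$ |
| Damped uniform sampling [4, 5] | $(m+\rho)/\varepsilon$ | |
| Greedy with exact search [10, 11] | $ms/\varepsilon$ | |
| APPROX with uniform sampling [5, 6] | $(m+\sqrt{m\rho})/\sqrt\varepsilon$ | |
| Unrolled accelerated descent [9] | $m/\sqrt\varepsilon$ | squared loss |
| Theorem 2 | $1/\varepsilon+m\min\{\varepsilon^{-1/2},\ s\varepsilon^{-1/\gamma}\}$ | |

The two entries of the minimum come from taking $H$ empty and $H$ equal to the support.

For $\varepsilon\ge m^{-2}$, the last row is no larger in order than any other. In that range it improves on APPROX by a factor of order at least $\sqrt{1+\rho/m}$, which is of order $\sqrt P$ when $\rho$ is of order $d$. It is strictly smaller than every other row when $s\varepsilon^{-1/\gamma}\ll\varepsilon^{-1/2}\ll m$.

If $\varepsilon\to0$ with everything else fixed, the momentum methods are faster. Theorem 3 shows that no safe scheduler can match their $1/t^2$ rate.

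## A Proof of Theorem 1

Dividing $F$ by $\beta$ does not change the iterates, so all three appendices take $\beta=1$.

Optimality in (2) gives $-(g_j+h_j)\in\partial r_j(w_j+h_j)$. Hence, for every $v$,
$$-g_jv+r_j(w_j)-r_j(w_j+v)\le a_j+h_j(v-h_j). \tag{8}$$
Setting $v=0$ gives $a_j\ge h_j^2$.

At any moment of a scan, let $S$ be the set accepted so far, and put
$$u=Xh_S,\qquad A=\sum_{j\in S}a_j.$$

**Lemma 1.** *Throughout a scan, $\|u\|_2^2\le\frac32A$. A round decreases $F$ by at least a quarter of its final value of $A$.*

**Proof.** Accepting $j$ increases $\|u\|_2^2$ by $h_j^2+2h_jx_j^\top u\le\frac32a_j$. The second claim now follows from (3). $\square$

We classify all $d$ coordinates, whether or not they have been sampled. A coordinate outside $S$ is *blocked* if $h_jx_j^\top u>a_j/4$, and *open* otherwise. Put $\alpha_j=a_j$ for open $j$, and $\alpha_j=0$ for all other $j$. The next candidate has law $q$ given the scan so far, so the expected increase in $A$ is
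$$\bar\alpha=\sum_jq_j\alpha_j.$$

**Lemma 2.** *At every moment of a scan at state $w$,*
$$\delta(w)\le(1+24\kappa)A+6R_X\sqrt A+3d\,\bar\alpha+2R_1\sqrt{3\bar\alpha}+\sum_j|\Delta_j|\sqrt{\alpha_j}. \tag{9}$$

**Proof.** Let $z=w^\star-w$ and $\Gamma_j=-g_jz_j+r_j(w_j)-r_j(w_j^\star)$. Convexity of $f$ gives $\delta(w)\le\sum_j\Gamma_j$, and (8) gives $\Gamma_j\le a_j+|h_j||z_j|$. We sum over the three classes.

*Accepted coordinates.* We have $\|h_S\|_2\le\sqrt A$, and $\|z\|_2\le R_X$ by (4). These coordinates therefore contribute at most $A+R_X\sqrt A$.

*Blocked coordinates.* Here $h_j^2\le a_j<4|h_j||x_j^\top u|$. Thus $h_j\ne0$, and
$$|h_j|\le\frac{a_j}{|h_j|}<4|x_j^\top u|,\qquad a_j<16(x_j^\top u)^2. \tag{10}$$
It follows that
$$\Gamma_j\le16(x_j^\top u)^2+4|z_j||x_j^\top u|.$$
If $r_j$ is affine on its domain, then $\Gamma_j=(a_j/h_j)z_j$, so the first term can be dropped. By Lemma 1 and the definition of $\|\cdot\|_X$, the blocked coordinates contribute at most
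$$16\kappa\|u\|_2^2+4\|u\|_2\|z\|_X\le24\kappa A+5R_X\sqrt A.$$

*Open coordinates.* Put $y=w-w^{(0)}$, so that $z=\Delta-y$ and $\|y\|_1\le2R_1$. The contribution is at most
$$\sum_j\alpha_j+\sum_j|y_j|\sqrt{\alpha_j}+\sum_j|\Delta_j|\sqrt{\alpha_j}.$$
By (6), $1\le3dq_j$ and $|y_j|\le3q_j\|y\|_1$. So the first sum is at most $3d\bar\alpha$. By Cauchy–Schwarz, the second is at most
$$\Big(\|y\|_1\sum_j|y_j|\alpha_j\Big)^{1/2}\le2R_1\sqrt{3\bar\alpha}.\qquad\square$$

Now fix an epoch of $T$ rounds and condition on the history before it. Let $e$ and $e'$ be the values of $\delta$ at its start and end. If $e=0$ then $e'=0$, so assume $e>0$. By Lemma 1, the total credit earned in the epoch is at most $D=4e$ on every sample path.

Reveal the $N=PT$ candidates of the epoch one at a time, as $J_1,\dots,J_N$. A subscript $n$ denotes a value just before $J_n$ is revealed. Define
$$c_{j,n}=\frac Dd+\sum_{k<n:\ J_k=j}\alpha_{j,k}.$$
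An open coordinate has not been accepted in the current round. For such a coordinate, the sum above equals the credit used in (6), and so $q_{j,n}\ge c_{j,n}/(3D)$.

Suppose that $\xi_n\ge0$ is determined before $J_n$ is revealed, and that it vanishes unless $j$ is open. Then
$$\mathbb E\sum_n\xi_n=\mathbb E\sum_{n:\,J_n=j}\frac{\xi_n}{q_{j,n}}\le3D\,\mathbb E\sum_{n:\,J_n=j}\frac{\xi_n}{c_{j,n}}. \tag{11}$$

Call the pair $(j,n)$ *heavy* if $\alpha_{j,n}>c_{j,n}$, and *light* otherwise.

**Lemma 3.** *For each $j$, the expected number of heavy pairs $(j,n)$ is at most $6d$. Moreover,*
$$\mathbb E\sum_{\substack{(j,n)\text{ heavy}\\ j\notin H}}|\Delta_j|\sqrt{\alpha_{j,n}}\le2d\,\|\Delta_{H^c}\|_2\sqrt{3D}, \tag{12}$$
$$\mathbb E\sum_{(j,n)\text{ light}}|\Delta_j|\sqrt{\alpha_{j,n}}\le\|\Delta\|_1\sqrt{3\ell ND}. \tag{13}$$

**Proof.** Let $b_j$ denote the credit at the end of the epoch, so that $\sum_jb_j\le D$.

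Each time $j$ is drawn while heavy, $c_j$ at least doubles. Summing over these draws gives
$$\sum\frac1{c_{j,n}}\le\frac{2d}{D},\qquad\sum\frac1{c_{j,n}^2}\le\frac{4d^2}{3D^2}.$$
The first estimate and (11) give the bound $6d$. The second estimate, Cauchy–Schwarz and (11) give
$$\mathbb E\sum_{n:\,(j,n)\text{ heavy}}\sqrt{\alpha_{j,n}}\le2\sqrt3\,d\ \mathbb E\sqrt{b_j}.$$
Since $\sum_{j\notin H}|\Delta_j|\sqrt{b_j}\le\|\Delta_{H^c}\|_2\sqrt D$, this proves (12).

Each time $j$ is drawn while light, the inequality $x\le\log_2(1+x)$ on $[0,1]$ gives
$$\frac{\alpha_{j,n}}{c_{j,n}}\le\log_2\frac{c_{j,n+1}}{c_{j,n}}.$$
Since $c_j$ never decreases, telescoping and (11) yield
$$\mathbb E\sum_{n:\,(j,n)\text{ light}}\alpha_{j,n}\le3D\,\mathbb E\log_2\Big(1+\frac{db_j}{D}\Big). \tag{14}$$

Put $\nu_j=|\Delta_j|/\|\Delta\|_1$. Using $1+x\le(1+\sqrt x)^2$, then concavity, then Cauchy–Schwarz,
$$\sum_j\nu_j\log_2\Big(1+\frac{db_j}D\Big)\le2\log_2\Big(1+\sum_j\nu_j\sqrt{\frac{db_j}D}\Big)\le2\log_2\big(1+\sqrt d\,\|\nu\|_2\big)\le\ell.$$
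The last step uses $\sqrt d\,\|\nu\|_2\ge1$. Together with (14), this gives
$$\mathbb E\sum_{(j,n)\text{ light}}\nu_j\alpha_{j,n}\le3D\ell.$$
Since $\sum_{j,n}\nu_j=N$, another application of Cauchy–Schwarz proves (13). $\square$

**Proof of Theorem 1.** Write
$$B(T)=\frac{R_X^2}{T}+\frac{R_1^2+\ell\|\Delta\|_1^2}{PT}+\frac{d^2\|\Delta_{H^c}\|_2^2}{P^2T^2}.$$

We first bound the progress of one epoch. At a step $n$ where $(j,n)$ is heavy for some $j\in H$, we use $e'\le e$. By Lemma 3, the expected number of such steps is at most $6d|H|$. At every other step we use $e'\le\delta(w)$ and (9). The last sum in (9) then involves only pairs counted in (12) or (13).

The final values of $A$ over the $T$ rounds sum to at most $D$, and $A$ is nondecreasing within a round. Hence
$$\frac1N\sum_nA_n\le\frac DT,\qquad\frac1N\,\mathbb E\sum_n\bar\alpha_n=\frac1N\,\mathbb E\sum_n\alpha_{J_n,n}\le\frac DN.$$
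Average the bounds on $e'$ over $n$, take expectations, and apply Jensen's inequality to the square roots. All terms are nonnegative, so
$$\begin{aligned}\mathbb E\,e'\le{}&\frac{6d|H|\,e}{N}+\frac{(1+24\kappa)D}{T}+\frac{3dD}{N}\\&+\sqrt D\left(\frac{6R_X}{\sqrt T}+\frac{2\sqrt3\,R_1}{\sqrt N}+\frac{\sqrt{3\ell}\,\|\Delta\|_1}{\sqrt N}+\frac{2\sqrt3\,d\|\Delta_{H^c}\|_2}{N}\right).\end{aligned}$$
Since $D=4e$ and $P\le d$, the first line is at most $96Me/T$. By Cauchy–Schwarz, the expression in parentheses is at most $\sqrt{63B(T)}$. Therefore
$$\mathbb E\,e'\le\frac{96M}{T}\,e+16\sqrt{e\,B(T)}.$$

Let $\theta=2^{-\gamma}$. We have $16\sqrt{eB}\le\frac\theta2e+\frac{128}\theta B$, so
$$\mathbb E\,e'\le\theta e+\frac{128}{\theta}B(T)\qquad\text{whenever }T\ge192M/\theta. \tag{15}$$

We now chain the epochs. Put $T_i=2^i$, $e_i=\mathbb E\,\delta(w^{(2^i-1)})$, $K=1024/\theta$ and $\tau=384M/\theta$. We claim that
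$$e_i\le KB(T_i)+(\tau/T_i)^\gamma\delta_0.$$
If $T_i\le\tau$, this follows from $e_i\le\delta_0$. Otherwise $i\ge1$, and (15) applies to epoch $i-1$. Using induction and $B(T_{i-1})\le4B(T_i)$,
$$e_i\le\Big(4\theta K+\frac{512}\theta\Big)B(T_i)+\theta\,2^\gamma(\tau/T_i)^\gamma\delta_0.$$
This proves the claim, because $4\theta\le\frac12$ and $\theta2^\gamma=1$.

Finally, given $t\ge1$, take the largest $i$ with $2^i-1\le t$. Then $T_i>t/2$, and monotonicity gives
$$\mathbb E\,\delta(w^{(t)})\le e_i\le4KB(t)+(2\tau/t)^\gamma\delta_0.$$
This is (7). $\square$

## B Proof of Theorem 2

Rescaling never increases $F$, so Lemmas 1 and 3 remain valid. The radii and $\kappa$ enter the rest of Appendix A only through (9). It therefore suffices to prove (9) with $R_X=\|w^\star\|_X$, $R_1=0$ and $\kappa=0$.

Let $\tilde g(w)=\nabla f(w)+\lambda\mathbf 1$. At the start of each round, $w$ minimizes $F$ on $[0,w]$, so $\tilde g(w)^\top w\le0$. Also, $h_j=-\tilde g_j(w)$ whenever $\tilde g_j(w)<0$. By convexity and $w^\star\ge0$,
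$$\delta(w)\le\tilde g(w)^\top(w-w^\star)\le-\tilde g(w)^\top w^\star\le\sum_j|h_j|\,w_j^\star.$$
We again split the sum into three classes.

- Accepted coordinates contribute at most $\sqrt A\,\|w^\star\|_2\le\sqrt A\,\|w^\star\|_X$.
- By (10), blocked coordinates contribute at most $4\|u\|_2\|w^\star\|_X\le5\sqrt A\,\|w^\star\|_X$.
- Open coordinates contribute at most $\sum_jw^\star_j\sqrt{\alpha_j}$.

Since $\Delta=w^\star$, this is the required form of (9), and (7) follows.

Optimality of $w^\star$ along its ray gives $\tilde g(w^\star)^\top w^\star=0$. Applying (1) at $w^\star$ with $z=-w^\star$ then yields
$$\delta_0\le\tfrac12\|Xw^\star\|_2^2\le\tfrac12\|w^\star\|_X^2.$$

For the last assertion, let $H$ be the support of $w^\star$. Then $\Delta_{H^c}=0$ and $M\le2sd/P$, and (4) gives $\|w^\star\|_X^2\le\rho_\star\|w^\star\|_2^2$. Put $s'=\|w^\star\|_1^2/\|w^\star\|_2^2$, which lies in $[1,s]$. Then
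$$\ell\|w^\star\|_1^2=s'\log_2(4d/s')\,\|w^\star\|_2^2\le s\log_2(4d/s)\,\|w^\star\|_2^2.$$
Substituting these bounds in (7) completes the proof. $\square$

## C Proof of Theorem 3

Changing the signs of $w_j$ and $x_j$ together, we may assume $z\ge0$. Take $f(w)=-c^\top w$ with $c\ge0$. This loss is convex and satisfies (1). The point $z$ minimizes $F$, and $\delta_0=c^\top z$.

At every feasible state, $0\le h_j\le c_j$ and $a_j=c_jh_j$. A round decreases $F$ by exactly $A=\sum_{j\in S}a_j$. We make two choices of $c$, neither of which depends on the scheduler.

*The $\ell_1$ term.* Let $c_j=\eta$ for all $j$, with $\eta=\|z\|_1/(2Pt)$. Each round has $\mathbb EA\le P\eta^2$. Hence
$$\mathbb E\,\delta(w^{(t)})\ge\eta\|z\|_1-tP\eta^2=\frac{\|z\|_1^2}{4Pt}.$$

*The interference term.* Choose a unit vector $v$ with $\sum_jz_j|x_j^\top v|=\|z\|_X$. Replacing $v$ by $-v$ if necessary, we have
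$$\sum_jz_j(x_j^\top v)_+\ge\tfrac12\|z\|_X.$$
Let $c_j=\eta(x_j^\top v)_+$, with $\eta=\|z\|_X/(8t)$. Since $h_j=0$ whenever $c_j=0$, every set $S$ satisfies
$$0\le A=\eta\,v^\top Xh_S\le\eta\|Xh_S\|_2.$$
For a safe scheduler, it follows that
$$(\mathbb EA)^2\le\eta^2\,\mathbb E\|Xh_S\|_2^2\le2\eta^2\,\mathbb EA.$$
So $\mathbb EA\le2\eta^2$ in every round, and
$$\mathbb E\,\delta(w^{(t)})\ge\tfrac12\eta\|z\|_X-2t\eta^2=\frac{\|z\|_X^2}{32\,t}.$$

Use whichever choice gives the larger bound. The theorem follows from $\max\{a/32,\ b/4\}\ge(a+b)/36$ for $a,b\ge0$. $\square$
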